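# A SHORT PROOF OF STRONG CONSISTENCY FOR COMPOSITE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Composite regression combines k-means clustering with one linear regression per cluster and an adaptive LASSO penalty. We give a short proof of the strong consistency theorem of Huang (2017) for its global minimizers, with the dimension and the number of clusters fixed. The proof adapts Wald's argument and uses only the ordinary strong law, monotone convergence and compactness. It assumes finite second moments, a unique population solution, a vanishing tuning parameter and Huang's condition on hyperplanes. A separate argument removes the last assumption. We also show that Huang's companion theorem on variable selection fails as stated, and we prove a corrected version that assumes a root-$n$ rate for the pilot estimates of the zero coefficients.

*Key words and phrases:* Adaptive LASSO, compactification, composite regression, k-means clustering, strong consistency.

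## 1. Introduction

A single observation shows why clustering with regression is harder to analyze than clustering alone. Take $\mathbf x=(1,1)^T$ and $y=0$. If a cluster center $\boldsymbol\mu$ escapes to infinity, so does $\|\mathbf x-\boldsymbol\mu\|^2$. The coefficient vector $\boldsymbol\beta=(t,-t)^T$, however, fits the observation exactly for every $t$. The regression loss therefore does not visibly keep the estimates bounded.

Huang (2017, Theorem 1) nevertheless established strong consistency for a penalized estimator that combines the two losses, following the techniques of Pollard (1981). That approach confines the estimates to a compact set by comparing $K$ clusters with fewer clusters. It then proves a uniform strong law on that set, together with continuity of the population criterion.

We avoid these steps by letting the estimates escape and recording their direction. If $\boldsymbol\beta$ escapes in the direction $\mathbf u$, its residual diverges everywhere off the hyperplane $\mathbf x^T\mathbf u=0$. Under Huang's conditions that hyperplane has no mass except possibly at $\mathbf x=0$, where $\boldsymbol\beta$ is irrelevant. Any finite vector would thus do at least as well as the escaping one. This would produce infinitely many population solutions, contrary to uniqueness.

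Section 2 defines the estimator and reviews earlier work. Section 3 states the results, Section 4 gives a counterexample on variable selection, and Section 5 concludes. Appendix A lists the conditions. Appendix B is the complete proof of the main theorem, and Appendix C proves the two further results of Section 3.

## 2. Method

### 2.1. Formulation

Let $(\mathbf x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\ge1$, be independent with common law $P$. Write $Q$ for the law of $\mathbf x$ and $P_n$ for the empirical measure. Fix $d$, $K$ and $\tau>0$. A parameter is a list

$$A=(\boldsymbol\beta_1,\boldsymbol\mu_1,\ldots,\boldsymbol\beta_K,\boldsymbol\mu_K)\in\Theta=(\mathbb R^d)^{2K},$$

and we call these $2K$ vectors its *entries*. For a probability measure $\Omega$, put

$$g_A(\mathbf x,y)=\min_{1\le k\le K}\{(y-\mathbf x^T\boldsymbol\beta_k)^2+\tau\|\mathbf x-\boldsymbol\mu_k\|^2\},\qquad \Phi(A,\Omega)=\int g_A\,d\Omega .$$

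The target $\bar A$ minimizes $\Phi(\cdot,P)$. Let $m=\Phi(\bar A,P)$, and let $M$ be the finite set of lists obtained from $\bar A$ by permuting the cluster labels. For $\tau=0$ one deletes the centers $\boldsymbol\mu_k$ throughout, and all proofs are unchanged.

### 2.2. Penalty function

The pilot estimate $\tilde A_n$ is any global minimizer of $\Phi(\cdot,P_n)$. Given $\lambda_n\ge0$, the final estimate $\hat A_n$ is any global minimizer of

$$W(A,P_n)=\Phi(A,P_n)+\lambda_n\sum_{k=1}^K\sum_{j=1}^d\frac{|\beta_{kj}|}{|\tilde\beta_{kj}|}.$$

The penalty is the adaptive LASSO of Zou (2006). We use the conventions $0/0=0$, $b/0=\infty$ for $b>0$, and $0\cdot\infty=0$. Both minimizers exist, because each of the finitely many assignments of observations to clusters gives a least squares or LASSO problem.

### 2.3. Related work

The estimator and the theorem are due to Huang (2017), who builds on Pollard (1981) and Sun, Wang and Fang (2012). The online supplement containing Huang's proofs was not available to us, so our comparison rests on the account in the article. We use none of its lemmas.

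Other approaches to k-means consistency use Skorohod representations (Cuesta and Matrán (1988)), $\Gamma$-convergence (Thorpe et al. (2015)), or continuity of the solution map (Jaffe (2022)). There an escaping center is controlled by its distance from the data or by a fixed coercive penalty. Gallegos and Ritter (2013) treat elliptical clusters. Wang and Paschalidis (2019) treat mixed linear regression without noise, or with one cluster.

The device of applying the strong law to infima over small neighborhoods is Wald's (1949). For its use on compactified parameter spaces, see Kiefer and Wolfowitz (1956), van der Vaart (1998, Section 5.2.1) and Chen (2017). The compactification by directions is standard (Rockafellar and Wets (1998, Chapter 3)). Reverbel and Segers (2026) combine it with an extension of Wald's theorem in a Fréchet regression model. Passing to the limit while some centers escape is familiar in quantization (Graf and Luschgy (2000)). Our contribution to the main proof is to show that these classical ideas suffice for composite regression, once the penalty is bounded at the pilot and escaping entries are replaced by arbitrary finite ones.

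## 3. Asymptotic Properties

### 3.1. Asymptotic estimation consistency

**Theorem 1.** *Suppose that Conditions 1, 2 and 4 of Appendix A hold and that $\lambda_n\to0$. Then, almost surely,*

$$\min_{A\in M}\|\hat A_n-A\|\to0 .$$

*That is, $\hat A_n\to\bar A$ up to the labelling of the clusters.*

This contains Theorem 1 of Huang (2017), which also assumes Condition 3, uniqueness for every smaller number of clusters, and $n^{1/2}\lambda_n\to0$. The choice $\lambda_n=0$ gives consistency of the pilot.

Condition 4 excludes, for example, a design with an intercept and a binary covariate. A finer compactification covers such designs. It is not needed for Huang's theorem.

**Proposition 1.** *The conclusion of Theorem 1 holds under Conditions 1 and 2 alone, provided $\lambda_n\to0$.*

### 3.2. Asymptotic selection consistency

Let $\mathcal B^c=\{(k,j):\bar\beta_{kj}=0\}$. For the statements about selection we take the minimizers to be measurable.

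Theorem 2 of Huang (2017) asserts that $\Pr(\hat\beta_{kj}=0)\to1$ for $(k,j)\in\mathcal B^c$ under Conditions 1–6, when $n\lambda_n\to\infty$ and $n^{1/2}\lambda_n\to0$. Section 4 shows that these hypotheses are insufficient. We add Condition 7, a root-$n$ rate for the pilot on $\mathcal B^c$, of the kind assumed by Zou (2006).

**Theorem 2.** *Suppose that Conditions 1, 2 and 7 hold, $\lambda_n\to0$ and $n\lambda_n\to\infty$. Label $\hat A_n$ so that it is nearest to $\bar A$. Then*

$$\Pr\big(\{(k,j):\hat\beta_{kj}=0\}=\mathcal B^c\big)\to1 .$$

## 4. A Heavy-Tailed Example

Take $K=d=1$ and $\lambda_n=n^{-0.9}$, so that $n\lambda_n\to\infty$ and $n^{1/2}\lambda_n\to0$. Let $x$ have Student's $t$ distribution with three degrees of freedom. Let $y=(1+x^2)^{1/2}\varepsilon$, where $\varepsilon$ is standard normal and independent of $x$. Then

$$\Phi(A,P)=4+3\beta^2+\tau(3+\mu^2),$$

with unique minimizer $\bar\beta=\bar\mu=0$. Conditions 1, 2 and 5 hold. The infimum in Condition 3 equals $3$, and the integral in Condition 4 is at most $\delta^2$. Condition 6 is vacuous with one cluster. We show that nevertheless $\Pr(\hat\beta=0)\to0$.

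Put $r_n=n^{-1}\sum_i x_iy_i$ and $s_n=n^{-1}\sum_i x_i^2$. Since $\tilde\beta=r_n/s_n$, the estimate $\hat\beta$ minimizes $s_n\beta^2-2r_n\beta+\lambda_ns_n|\beta|/|r_n|$. It vanishes exactly when $2r_n^2\le\lambda_ns_n$.

The tail $\Pr(|x|>t)$ is of exact order $t^{-3}$, and $s_n\to3$ almost surely. Hence, with probability tending to one, $\max_{i\le n}|x_i|\ge n^{0.3}$ and $s_n\le4$. Given such covariates, $r_n$ is centered normal with standard deviation at least $n^{-1}\max_i x_i^2\ge n^{-0.4}$. The conditional probability that $\hat\beta=0$ is then at most $\Pr(|\varepsilon|\le\sqrt2\,n^{-0.05})$, which tends to zero.

## 5. Conclusion

With $K$ and $d$ fixed and $\lambda_n\to0$, finite second moments and a unique population solution suffice for strong consistency of composite regression. Consistent selection over the whole range $n^{-1}\ll\lambda_n\ll n^{-1/2}$ needs more, and a root-$n$ pilot is enough. Like Huang's theorems, these results concern global minimizers. They do not guarantee that the alternating algorithm used in practice finds one.

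## Appendix A: Regularity Conditions

Conditions 1–6 are numbered as in Huang (2017). Conditions 3, 5 and 6 are listed only for comparison and for Section 4.

**Condition 1.** $\int(\|\mathbf x\|^2+y^2)\,dP<\infty$.

**Condition 2.** Among sets of $K$ distinct pairs $(\boldsymbol\beta_k,\boldsymbol\mu_k)$, the function $\Phi(\cdot,P)$ has a unique minimizer $\bar A$. (Huang requires this for each of $1,\ldots,K$ clusters.)

**Condition 3.** The infimum of $\int\min_k(\mathbf x^T\mathbf u_k)^2\,dQ$ over unit vectors $\mathbf u_1,\ldots,\mathbf u_K$ is positive.

**Condition 4.** As $\delta\downarrow0$, $\ \sup_{\|\mathbf u\|=1}\int\|\mathbf x\|^2I(|\mathbf x^T\mathbf u|<\delta)\,dQ\to0$.

**Conditions 5 and 6.** Respectively, $P$ has a continuous density, and certain surface integrals over the boundaries between distinct clusters exist.

**Condition 7.** With $\tilde A_n$ labelled to be nearest to $\bar A$, we have $\tilde\beta_{kj}=O_P(n^{-1/2})$ for all $(k,j)\in\mathcal B^c$.

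Under Condition 2, Condition 7 holds if $P$ has finite fourth moments and $\Phi(\cdot,P)$ has a second-order Taylor expansion at $\bar A$ with nonsingular Hessian. Indeed, Corollary 5.53 of van der Vaart (1998) states that a consistent empirical minimizer has error $O_P(n^{-1/2})$ when the population criterion has such an expansion and the loss is Lipschitz in the parameter near the minimizer, with a square-integrable constant. Here Proposition 1 gives consistency, and a multiple of $1+\|\mathbf x\|^2+y^2$ serves as the constant.

## Appendix B: Proof of Theorem 1

We first record what Conditions 2 and 4 provide.

**(a)** *If $A\in\Theta$ and $\Phi(A,P)\le m$, then $A\in M$.* If the $K$ pairs of $A$ are distinct, this is Condition 2. Otherwise a repeated pair could be changed arbitrarily without increasing $g_A$, giving infinitely many optimal $K$-point sets.

**(b)** *For each unit vector $\mathbf u$, $Q(\mathbf x\ne0,\ \mathbf x^T\mathbf u=0)=0$.* Indeed, Condition 4 gives $\int\|\mathbf x\|^2I(\mathbf x^T\mathbf u=0)\,dQ=0$.

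**Step 1: the penalty.** At the pilot, each ratio in the penalty is at most one. Hence

$$\Phi(\hat A_n,P_n)\le W(\hat A_n,P_n)\le W(\tilde A_n,P_n)\le\Phi(\tilde A_n,P_n)+Kd\lambda_n\le\Phi(\bar A,P_n)+Kd\lambda_n. \tag{B.1}$$

**Step 2: points at infinity.** Identify $\mathbb R^d$ with the open unit ball through $\mathbf b\mapsto\mathbf b/(1+\|\mathbf b\|)$, and let $S$ be the closed ball. Call its boundary points *infinite*. Convergence of $\mathbf b\in\mathbb R^d$ to the infinite point $\mathbf u$ means that $\|\mathbf b\|\to\infty$ and $\mathbf b/\|\mathbf b\|\to\mathbf u$. Thus $\Theta$ is dense in the compact metric space $S^{2K}$.

Let $A^*\in S^{2K}$, and form $A'\in\Theta$ by replacing each infinite entry of $A^*$ with an arbitrary vector of $\mathbb R^d$. Then

$$\liminf_{A\to A^*,\ A\in\Theta}g_A(\mathbf x,y)\ \ge\ g_{A'}(\mathbf x,y)\qquad\text{for $P$-almost every }(\mathbf x,y). \tag{B.2}$$

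It suffices to check this for each of the $2K$ squares in $g_A$. At a finite entry the square is continuous. If $\boldsymbol\mu_k$ tends to an infinite point, then $\|\mathbf x-\boldsymbol\mu_k\|^2\to\infty$. If $\boldsymbol\beta_k$ tends to the infinite point $\mathbf u$, then $(y-\mathbf x^T\boldsymbol\beta_k)^2$ tends to infinity when $\mathbf x^T\mathbf u\ne0$, and does not depend on $\boldsymbol\beta_k$ when $\mathbf x=0$. By (b), the remaining $\mathbf x$ form a null set.

**Step 3: limit points.** Let $\mathcal V$ be a countable base of nonempty open subsets of $S^{2K}$. For $V\in\mathcal V$, put $g_V=\inf_{A\in V\cap\Theta}g_A$. This nonnegative function is Borel, as an infimum of continuous functions, and it is integrable by Condition 1. Almost surely, the strong law holds simultaneously for $g_{\bar A}$ and all the $g_V$. Fix such a sample sequence.

Let $A^*$ be a limit point of $(\hat A_n)$ in $S^{2K}$. If $A^*\in V\in\mathcal V$, then $\hat A_n\in V$ infinitely often, so (B.1) gives

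$$\int g_V\,dP=\lim_n\int g_V\,dP_n\le\limsup_n\Phi(\hat A_n,P_n)\le m .$$

Let $V$ shrink to $A^*$ along a decreasing sequence in $\mathcal V$. Then $g_V$ increases to the left side of (B.2). By monotone convergence, $\Phi(A',P)\le m$ for every replacement $A'$ of $A^*$. By (a), every replacement lies in the finite set $M$.

An infinite entry would allow infinitely many replacements. So $A^*$ has none, and $A^*=A'\in M$. Since $S^{2K}$ is compact and every limit point lies in $M\subset\Theta$, the Euclidean distance from $\hat A_n$ to $M$ tends to zero. $\square$

## Appendix C: Proofs of the Further Results

### C.1. Proof of Proposition 1

Only the treatment of an escaping $\boldsymbol\beta_k$ in Step 2 used Condition 4. We now record its behavior within each subspace that carries mass. Successive directions of escape also underlie the astral space of Dudík, Schapire and Telgarsky (2022). Here we need a metrizable space adapted to $Q$.

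Call a linear subspace $L$ *essential* if every proper subspace of $L$ has strictly smaller $Q$-mass. Every subspace $H$ contains an essential one of the same mass: take one of least dimension among its subspaces of that mass.

There are only countably many essential subspaces. If $L$ is essential of dimension $r\ge1$, then $\mathbf x_1,\ldots,\mathbf x_r$ span $L$ with positive probability, because each successive draw has a positive chance of lying in $L$ outside the span of the earlier ones. For fixed $r$, these events are disjoint for different $L$.

Let $\mathcal L$ consist of the essential subspaces together with $\mathbb R^d$, and let $\Pi_L$ be the orthogonal projection onto $L$. Embed $\mathbb R^d$ in $S^{\mathcal L}$ by $\boldsymbol\beta\mapsto(\Pi_L\boldsymbol\beta)_{L\in\mathcal L}$. The closure $T$ of the image is compact and metrizable. A point $s\in T$ belongs to the embedded $\mathbb R^d$ exactly when its coordinate $s_{\mathbb R^d}$ is finite.

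Fix $s\in T\setminus\mathbb R^d$. Choose $L\in\mathcal L$ of least dimension such that

$$|\mathbf x^T\boldsymbol\beta|\to\infty\ \text{ as }\boldsymbol\beta\to s,\qquad\text{for $Q$-almost every }\mathbf x\notin L .$$

The choice is possible because $\mathbb R^d$ qualifies.

Suppose that $s_L$ is an infinite point $\mathbf u$. Then $\mathbf u\in L$, and $|\mathbf x^T\boldsymbol\beta|=|\mathbf x^T\Pi_L\boldsymbol\beta|\to\infty$ for all $\mathbf x\in L\setminus\mathbf u^\perp$. An essential subspace of $L\cap\mathbf u^\perp$ with the same mass as $L\cap\mathbf u^\perp$ would then qualify, contradicting minimality.

So $s_L$ is a finite vector $\mathbf b$, and in particular $L\ne\mathbb R^d$. Let $\mathbf b'$ be any of the infinitely many vectors in $\mathbf b+L^\perp$. As $\boldsymbol\beta\to s$, the square $(y-\mathbf x^T\boldsymbol\beta)^2$ tends to $(y-\mathbf x^T\mathbf b')^2$ for $\mathbf x\in L$, and to infinity for almost every other $\mathbf x$.

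Thus (B.2) holds on $(T\times S)^K$, with infinitely many admissible replacements for each infinite entry. Steps 1 and 3 apply unchanged. $\square$

### C.2. Proof of Theorem 2

Let $v_j=n^{-1}\sum_i x_{ij}^2$. We first show that, for every sample and every $\lambda_n>0$,

$$\hat\beta_{kj}\ne0\quad\Longrightarrow\quad\lambda_n\le4Kd\,v_j\,\tilde\beta_{kj}^2. \tag{C.1}$$

Here $\hat A_n$ carries the labels that it inherits from the pilot through the weights.

Suppose that $\hat\beta_{kj}\ne0$, so that $\tilde\beta_{kj}\ne0$. Assign each observation to a cluster attaining the minimum in $g_{\hat A_n}$. Let $A_t$ be $\hat A_n$ with $t$ added to $\hat\beta_{kj}$, and let $q(t)$ be the average unpenalized loss of $A_t$ under this fixed assignment. Then

$$q(t)=q(0)+ct+at^2\ \text{ with }0\le a\le v_j,\qquad q(t)\ge\Phi(A_t,P_n),\qquad q(0)=\Phi(\hat A_n,P_n).$$

Since $\hat A_n$ minimizes $W$, the function $q(t)+\lambda_n|\hat\beta_{kj}+t|/|\tilde\beta_{kj}|$ is minimized at $t=0$. Differentiating there gives $|c|=\lambda_n/|\tilde\beta_{kj}|$. Also, by (B.1),

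$$q(0)\le\Phi(\tilde A_n,P_n)+Kd\lambda_n\le q(t)+Kd\lambda_n .$$

Hence $v_jt^2+ct+Kd\lambda_n\ge0$ for all $t$, so $c^2\le4Kd\,v_j\lambda_n$. This is (C.1).

Label the pilot as in Condition 7, which only permutes the labels of $\hat A_n$. For $(k,j)\in\mathcal B^c$ we have $n\,v_j\tilde\beta_{kj}^2=O_P(1)$, whereas $n\lambda_n\to\infty$. By (C.1), with probability tending to one, $\hat A_n$ has at least $|\mathcal B^c|$ zero regression coefficients. This count does not depend on the labels.

Now relabel $\hat A_n$ to be nearest to $\bar A$. By Proposition 1, almost surely its coefficients outside $\mathcal B^c$ are eventually nonzero. With probability tending to one, its zero set is therefore exactly $\mathcal B^c$. $\square$

## References

Chen, J. (2017). Consistency of the MLE under mixture models. *Statist. Sci.* **32**, 47-63.

Cuesta, J. A. and Matrán, C. (1988). The strong law of large numbers for k-means and best possible nets of Banach valued random variables. *Probab. Theory Related Fields* **78**, 523-534.

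Dudík, M., Schapire, R. E. and Telgarsky, M. (2022). Astral space: convex analysis at infinity. arXiv:2205.03260.

Gallegos, M. T. and Ritter, G. (2013). Strong consistency of k-parameters clustering. *J. Multivariate Anal.* **117**, 14-31.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer, Berlin.

Huang, H. (2017). Regression in heterogeneous problems. *Statist. Sinica* **27**, 71-88.

Jaffe, A. Q. (2022). Asymptotic theory of geometric and adaptive k-means clustering. arXiv:2202.13423.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27**, 887-906.

Pollard, D. (1981). Strong consistency of k-means clustering. *Ann. Statist.* **9**, 135-140.

Reverbel, M. and Segers, J. (2026). Unrestricted conditional maximum likelihood estimation for a Fréchet regression model. arXiv:2609.14607.

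Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer, Berlin.

Sun, W., Wang, J. and Fang, Y. (2012). Regularized k-means clustering of high-dimensional data and its asymptotic consistency. *Electron. J. Statist.* **6**, 148-167.

Thorpe, M., Theil, F., Johansen, A. M. and Cade, N. (2015). Convergence of the k-means minimization problem using Γ-convergence. *SIAM J. Appl. Math.* **75**, 2444-2474.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20**, 595-601.

Wang, T. and Paschalidis, I. Ch. (2019). Convergence of parameter estimates for regularized mixed linear regression models. arXiv:1903.09235.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101**, 1418-1429.
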